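\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{mainthm}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\m}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}

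\title{Few Scales Suffice: The free-transport entropy inequality at a variable scale, and the full range for the bilinear maximal function and the return times theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the bilinear maximal function, the supremum over all scales of the averages in $v$ of $|f(x-tv)g(x+(1-t)v)|$, maps $L^p(\R^d)\times L^q(\R^d)$ into $L^r(\R^d)$, $1/r=1/p+1/q$, for all $p,q>1$. The constant is uniform for $t$ in bounded sets, and the range is optimal. Lacey's theorem covers $d=1$ and $r>2/3$. At a single scale, the endpoint $p=q=1$ is the dual form of Bou-Rabee's entropy inequality for free transport. Our result shows that this inequality survives, up to a necessary logarithmic term, when the scale of the reference Gaussian depends arbitrarily on the position. It also extends Bourgain's double recurrence theorem and his return times theorem to all $p,q>1$. Both were known for $1/p+1/q<3/2$, and both fail for $p=q=1$. The proof uses no time-frequency analysis. An entropy argument leaves polynomially many relevant scales, and a moment computation shows that their number enters only through its logarithm.
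\end{abstract}

\section{Introduction}

Let $X,V$ be random vectors in $\R^d$, let $X_t=X+tV$ be their free flight, and write $\mathrm h$ for differential entropy. In proving accelerated mixing for kinetic Langevin Monte Carlo, Bou-Rabee \cite[Proposition~3.1]{BR26} found an inequality that compares the interior of a flight with its two ends. When the entropies are finite, it says that for $t\in[0,1]$ and $h>0$,
\begin{equation}\label{eq:BR}
2\,\mathrm h(X_t)-\mathrm h(X_0)-\mathrm h(X_1)\le\E\KL\big(\Law(V|X_t)\,\|\,\varphi_h\big),\qquad\varphi_h=\mathcal N(0,h^2I).
\end{equation}
Its dual form \cite[Lemma~3.2]{BR26} is a bound for a bilinear average of functions $f,g\ge0$:
\begin{equation}\label{eq:BRdual}
\Big\|\int f(\cdot-tv)\,g(\cdot+(1-t)v)\,\varphi_h(\mathrm dv)\Big\|_{1/2}\le\|f\|_1\|g\|_1 .
\end{equation}
The scale $h$ is the same at every position. If it may vary with the position, as a local temperature or a locally adapted step size does, then a supremum over $h$ appears inside the norm in \eqref{eq:BRdual}. The resulting operator is Calder\'on's bilinear maximal function.

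On the line, Lacey \cite{Lac00} bounded this operator into $L^r$ for $r>2/3$. The exponents $1/2<r\le2/3$, which separate his theorem from \eqref{eq:BRdual}, were left open. We settle them, in every dimension and uniformly in $t$.

\subsection{The operator and the main result}

For $t\in\R$ and Borel functions $f,g$ on $\R^d$ put
\[
\M_t(f,g)(x)=\sup_{h>0}\frac1{(2h)^d}\int_{[-h,h]^d}\big|f(x-tv)\,g(x+(1-t)v)\big|\dd v .
\]
The values $t=\frac12$ and $t=-1$ give the patterns $f(x-u)g(x+u)$ and $f(x+u)g(x+2u)$. Theorem~\ref{thm:main} states that $\M_t$ maps $L^p\times L^q$ into $L^r$ whenever $p,q>1$ and $1/r=1/p+1/q$. It is deduced from Theorem~\ref{thm:sets}, an estimate for sets that misses the exponents of \eqref{eq:BRdual} only by a logarithm:
\begin{equation}\label{eq:sets}
\big|\{\M_t(1_F,1_G)>\lambda\}\big|\le C\log^{5/2}(e/\lambda)\,\Big(\frac{|F||G|}{\lambda}\Big)^{1/2},\qquad0<\lambda\le1 .
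\end{equation}
The consequences are a version of \eqref{eq:BR} with an arbitrary scale $h(X_t)$ (Corollary~\ref{cor:entropy}) and two pointwise ergodic theorems (Theorem~\ref{thm:ergodic}).

\subsection{Ingredients of the proof}

We work with a finite family of dyadic cubes. Its total volume, suitably normalized, is a number $n$ that plays the part of the number of scales. There are four ingredients.

\emph{(a) Approximation by almost periodic functions.} Suppose that a bilinear average of bounded functions exceeds $\eps$ on a fraction $e^{-1/\eps}$ of a cube. Then its first argument correlates with an almost periodic function having only $\eps^{-O(1)}$ basic frequencies (Lemma~\ref{lem:inverse}). We may therefore replace $1_F$ by such a function on each cube. The exceptional sets are exponentially small, so they can be summed over all $n$ scales even when $\eps=n^{-1/50}$.

\emph{(b) An entropy bound on the number of scales.} After this replacement, the average over a cube is almost determined by the distribution of a finite colouring on that cube. Each appreciable change of this distribution from a cube to a subcube uses up entropy (Lemma~\ref{lem:entropy}). Together with (a), this reduces $n$ to $\sqrt n$ with an error $O(n^{-1/50})$. The errors are summable under iteration, so $\eps^{-50}$ scales suffice for accuracy $O(\eps)$ (Proposition~\ref{prop:reduce}).

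\emph{(c) A bound for convolutions.} If the first argument is a convolution of two sets, the bilinear maximal function is dominated by a superposition of linear ones. The expected estimate then holds with a loss that is logarithmic in the densities of the two sets (Lemma~\ref{lem:conv}).

\emph{(d) Moments of the dual function.} The adjoint of the linearized operator is a sum of convolutions of sets, and a product of such convolutions is a mixture of convolutions of smaller sets. Hence (c) bounds each moment of the adjoint in terms of the previous one. The loss is a power of $\log n$ (Proposition~\ref{prop:moments}).

\subsection{Sketch of the proof of Theorem~\ref{thm:sets}}

Suppose that $F$ and $G$ have measure $\delta$ and are spread over a unit cube. A single average has mean about $\delta^2$, and \eqref{eq:sets} says that the supremum is $O(\delta^2\log^5(1/\delta))$ on most of the cube. The Hardy-Littlewood theorem gives $\delta$, Lacey's theorem gives $\delta^{3/2-o(1)}$, and a union bound over $n$ scales gives $n\delta^2$.

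Ingredients (c) and (d) improve the union bound to $\delta^2\log^{O(1)}(n/\delta)$. This still depends on $n$. Ingredients (a) and (b), used with $\eps$ of order $\delta^2$, reduce $n$ to a fixed power of $1/\delta$. That power is large, but only its logarithm matters.

\subsection{The role of uniformity in $t$}

Inequality \eqref{eq:BRdual} does not degenerate as $t\to1$, and neither does Theorem~\ref{thm:main}. In this limit $g$ is sampled at a much finer scale than $f$, so one function $g$ can encode a different dynamical system near each point. This is the order of quantifiers in the return times theorem, where the second system is chosen after the point of the first. To obtain uniformity, we apply (a) to the function sampled at the coarser scale and (b) to the other one.

\subsection{Relation to the literature}

\emph{Bilinear maximal functions.} The single-scale bound $L^1\times L^1\to L^{1/2}$ appears in Kenig and Stein \cite{KS99} and in Grafakos and Kalton \cite{GK01}. The Gaussian form \eqref{eq:BRdual}, with constant one for all $d$ and $t\in[0,1]$, is from \cite{BR26} and was our starting point. For the maximal function, the case $r>1$ follows from H\"older's inequality. Lacey \cite{Lac00} reached $r>2/3$ for $d=1$ and fixed $t$, using the time-frequency methods developed for the bilinear Hilbert transform \cite{LT99}. Multilinear and variational extensions are in \cite{DTT08,DOP17}, and uniform bounds for the bilinear Hilbert transform are in \cite{GL04}. We know of no earlier bound for $\M_t$ with $r\le2/3$ and $t\notin\{0,1\}$.

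\emph{Pointwise ergodic theorems.} Bourgain proved the double recurrence theorem \cite{Bou90} and the return times theorem \cite{Bou89} for bounded functions. Lacey's inequality extends the first to $p,q>1$ with $1/p+1/q<3/2$. Demeter, Lacey, Tao and Thiele \cite{DLTT08} extended the second to $p>1$, $q\ge2$, and Demeter \cite{Dem12} to $p,q>1$ with $1/p+1/q<3/2$. For $p=q=1$ both statements are false, by Assani and Buczolich \cite{AB10} and by Assani, Buczolich and Mauldin \cite{ABM05}.

\emph{Methods.} Separating a few frequencies from a uniform remainder goes back to \cite{Bou89,Bou90}. The random sampling of characters in (a) is that of Croot, {\L}aba and Sisask \cite{CLS13}, and the greedy approximation with truncation follows Trevisan, Tulsiani and Vadhan \cite{TTV09}. Ingredient (b) is an entropy decrement argument; compare \cite{Tao16}. Ingredient (c) uses the weighted inequality of Fefferman and Stein \cite{FS71}. The product formula in (d) is the identity behind the sifting argument of Kelley and Meka \cite{KM23}, whose work suggested that step. We prove the forms of these tools that we use.

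\subsection{Organization}

The results and a dyadic model are stated in Section~\ref{sec:setting}. Ingredients (a) and (b) are in Section~\ref{sec:reduce}, and (c) and (d) are in Section~\ref{sec:moments}; these two sections are independent of each other. They are combined in Section~\ref{sec:proof}. The applications are in Section~\ref{sec:appl}, and open problems in Section~\ref{sec:discussion}.

\section{Setting and main results}\label{sec:setting}

\subsection{Notation and standard facts}

Sets and functions are Borel. Cubes are half-open with sides parallel to the axes. A cube $I$ has side length $\ell(I)$ and concentric triple $3I$, and $\av uI=|I|^{-1}\int_Iu$. We write $\KL$ for relative entropy and $\TV(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$. We fix $t_*\ge1$ and consider $|t|\le t_*$. Unless stated otherwise, constants $C$ depend only on $d$ and $t_*$ and may change from line to line.

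We use three standard facts.
\begin{itemize}
\item[(F1)] The maximal function $Mu(x)=\sup_{I\ni x}\av{|u|}I$ satisfies $|\{Mu>\lambda\}|\le3^d\|u\|_1/\lambda$. Moreover $\|Mu\|_{k'}\le Ck\|u\|_{k'}$ for $k\ge1$, where $1/k+1/k'=1$.
\item[(F2)] There are $3^d$ dyadic grids such that every cube $Q$ lies in a cube $I$ of one of them with $\ell(I)\le6\ell(Q)$ \cite{HLP13}. Each grid is countable, and two of its cubes are either nested or disjoint.
\item[(F3)] (Gibbs variational principle.) For probability measures $\nu,\nu_0$ and $u\in L^1(\nu)$, we have $\int u\dd\nu\le\KL(\nu\|\nu_0)+\log\int e^u\dd\nu_0$. For bounded $u$, equality holds when $\nu\propto e^u\nu_0$.
\end{itemize}
A \emph{dyadic family} is a finite set of cubes from one grid.

\subsection{Main results}

\begin{mainthm}[The bilinear maximal function]\label{thm:main}
Let $1<p,q\le\infty$ and $1/r=1/p+1/q$. There is a constant $C=C(d,p,q,t_*)$ such that for all $|t|\le t_*$,
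\[
\|\M_t(f,g)\|_{L^r(\R^d)}\le C\,\|f\|_{L^p(\R^d)}\|g\|_{L^q(\R^d)} .
\]
\end{mainthm}

\begin{mainthm}[Endpoint estimate for sets]\label{thm:sets}
Inequality \eqref{eq:sets} holds with $C=C(d,t_*)$ for all $|t|\le t_*$ and all $F,G\subset\R^d$ of finite measure.
\end{mainthm}

\begin{corollary}[Free transport at a variable scale]\label{cor:entropy}
Let $t\in[0,1]$, and assume that $X_0$, $X_t$ and $X_1$ have densities with finite differential entropies. For any function $h:\R^d\to(0,\infty)$ put $\mathcal E=\E\KL(\Law(V|X_t)\,\|\,\varphi_{h(X_t)})$. Then
\[
2\,\mathrm h(X_t)-\mathrm h(X_0)-\mathrm h(X_1)\le\mathcal E+9\log(1+\mathcal E)+C(d).
\]
\end{corollary}

In the next statement, a \emph{system} is an invertible measure-preserving map of a standard probability space.

\begin{mainthm}[Double recurrence and return times]\label{thm:ergodic}
Let $p,q>1$, let $(\Omega,\mu,T)$ be a system, and let $f\in L^p(\mu)$.
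\begin{enumerate}
\item[(i)] For distinct nonzero integers $a,b$ and $g\in L^q(\mu)$, the averages $\frac1N\sum_{n=1}^Nf(T^{an}x)g(T^{bn}x)$ converge for $\mu$-almost every $x$.
\item[(ii)] There is a set $\Omega_f$ of full measure with the following property. For every $x\in\Omega_f$, every system $(Y,\nu,S)$ and every $g\in L^q(\nu)$, the averages $\frac1N\sum_{n=1}^Nf(T^nx)g(S^ny)$ converge for $\nu$-almost every $y$.
\end{enumerate}
\end{mainthm}

\begin{remark}[Sharpness]
Theorem~\ref{thm:main} fails for $p=1$ and $t\ne0$. Take $f=1_{[0,1]^d}$ and $g(x)=|x|^{-d/q}1_{1\le|x|\le R}$. Then $\M_t(f,g)(x)\gtrsim|x|^{-d/r}$ for $1\ll|x|\ll R$. So the left side is at least of order $(\log R)^{1+1/q}$, while the right side is of order $(\log R)^{1/q}$. The case $q=1$ is symmetric.

A logarithmic term is needed in Corollary~\ref{cor:entropy}. Take $d=t=1$ and independent $X_0,X_1$, with $X_0$ uniform on $[0,1]$ and $\log X_1$ uniform on $[0,2R]$. The left side equals $R+\log(2R)$, while the choice $h(x)=x$ for $x\ge1$ gives $\mathcal E\le R+2$.
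\end{remark}

\subsection{The dyadic model}\label{sec:model}

From here through Section~\ref{sec:modelproof} we fix $t\in[\frac12,t_*+1]$ with $t\ne1$, and sets $F,G$ of finite positive measure. Put
\[
\sigma=|1-t|^d,\qquad\m(\mathrm dx)=\sigma\dd x,\qquad K=t_*+3 .
\]
The map $x\mapsto(1-t)x$ pushes $\m$ to Lebesgue measure. No constant below depends on $\sigma$. For a cube $I$ and a dyadic family $\cI$ define
\[
\A_If(x)=\frac{1_I(x)}{|I|}\int_{G\cap I}f(x-tz)\dd z,\qquad\A_{\cI}f=\max_{I\in\cI}\A_If,
\]
where an empty maximum is zero. If $I$ has centre $c$, let $I^*$ be the cube with centre $(1-t)c$ and side $K\ell(I)$. Since $x-tz-(1-t)c=(x-c)-t(z-c)$,
\begin{equation}\label{eq:star}
x-tz\in I^*\qquad\text{for all }x,z\in I .
\end{equation}
Taking $z=x$ gives $(1-t)I\subset I^*$. Hence, for every finite set $\cI$ of cubes,
\begin{equation}\label{eq:push}
\m\Big(\bigcup_{I\in\cI}I\Big)\le\Big|\bigcup_{I\in\cI}I^*\Big| .
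\end{equation}

\begin{proposition}\label{prop:model}
For every dyadic family $\cI$ and $0<\lambda\le1$,
\[
\m\{\A_{\cI}1_F>\lambda\}\le C\log^{5/2}(e/\lambda)\,\big(|F|\,\m(G)/\lambda\big)^{1/2}.
\]
\end{proposition}

\section{Reduction to few scales}\label{sec:reduce}

Throughout this section $0<\eps\le\eps_0$, where $\eps_0\le\frac18$ is sufficiently small in terms of $d$ and $t_*$.

\begin{proposition}\label{prop:reduce}
Every dyadic family $\cI$ has a subfamily $\cS$ such that
\[
\sum_{S\in\cS}\m(S)\le\eps^{-50}|F|\qquad\text{and}\qquad\m\{\A_{\cI}1_F>\A_{\cS}1_F+4\eps\}\le\eps|F| .
\]
\end{proposition}

\subsection{Large averages and almost periodic functions}

\begin{definition}
For a finite set $\Gamma\subset\R^d$ let $\rho_\Gamma(y,y')=\max_{\xi\in\Gamma}|e^{i\xi\cdot y}-e^{i\xi\cdot y'}|$. A function $\psi:\R^d\to[0,1]$ has \emph{complexity at most $m$} if there is $\Gamma$ with $\#\Gamma\le m$ such that $|\psi(y)-\psi(y')|\le m\,\rho_\Gamma(y,y')$ for all $y,y'$.
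\end{definition}

The zero function has complexity $0$. Suppose that $\psi$ and $\phi$ have complexities at most $m$ and $m'$, and that $|a|\le1$. Then the truncation of $\psi+a\phi$ to $[0,1]$ has complexity at most $m+m'$, as one sees by taking the union of the two frequency sets.

\begin{lemma}\label{lem:inverse}
Let $I,J$ be cubes with $I^*\subset J$ and $\ell(J)\le6K\ell(I)$, and let $u:J\to[-1,1]$. If $|\{|\A_Iu|>\eps\}|\ge e^{-1/\eps}|I|$, then $|\av{u\phi}J|\ge\eps^2$ for some $\phi$ of complexity at most $\eps^{-11}$.
\end{lemma}

\begin{proof}
\emph{Periodization.} After changing the sign of $u$ if necessary, the set $A=\{\A_Iu>\eps\}$ has measure at least $\frac12e^{-1/\eps}|I|$. Let $\T=\R^d/\ell(J)\Z^d$ carry its Haar probability measure, and write $\KL(\nu)$ for relative entropy with respect to it. Extend $u$ periodically. Both $I$ and $tI$ inject into $\T$. On $\T$ put
\[
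b=\frac{|J|}{t^d|I|}1_{t(G\cap I)},\qquad U=u*b .
\]
Then $0\le b\le C_1:=(12K)^d$, and $U=\A_Iu$ on $I$ by \eqref{eq:star}. The uniform law $\nu_A$ on the image of $A$ satisfies
\[
\int U\dd\nu_A\ge\eps,\qquad\KL(\nu_A)\le1/\eps+\log(2C_1)\le2/\eps .
\]

\emph{Sampling the Fourier series.} By the Cauchy-Schwarz inequality, $a:=\sum_\xi|\hat U(\xi)|\le\|u\|_2\|b\|_2\le C_1$. Thus $U(x)=a\,\E\cos(\xi\cdot x+\vartheta)$, where the frequency $\xi$ is drawn with probability $|\hat U(\xi)|/a$ and $\vartheta=\arg\hat U(\xi)$. Take $k=\lfloor\eps^{-11}\rfloor$ independent copies and put $P(x)=\frac ak\sum_{j\le k}\cos(\xi_j\cdot x+\vartheta_j)$. For each $x$, Hoeffding's lemma gives
\[
\E\exp\big(\eps^{-5}|P(x)-U(x)|\big)\le2\exp\big(\eps^{-10}a^2/(2k)\big)\le3 .
\]
Fix a realization with $\int_\T\exp(\eps^{-5}|P-U|)\le3$, and let $\Gamma=\{\xi_1,\dots,\xi_k\}$. By (F3), every probability measure $\nu$ on $\T$ satisfies
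\begin{equation}\label{eq:PU}
\int|P-U|\dd\nu\le\eps^5\big(\KL(\nu)+\log3\big).
\end{equation}

\emph{Tilting.} Now let $\nu$ be the probability density proportional to $\exp(\eps^{-3}P)$. Since $|P|\le C_1$, we have $\KL(\nu)\le2C_1\eps^{-3}$. By (F3), $\nu$ maximizes $\int P\dd\nu-\eps^3\KL(\nu)$, so $\int P\dd\nu\ge\int P\dd\nu_A-2\eps^2$. Applying \eqref{eq:PU} to $\nu$ and to $\nu_A$, we get
\[
\int U\dd\nu\ge\eps-C\eps^2\ge\eps/2 .
\]
Put $\phi(y)=C_1^{-1}\int_\T b(w)\,\nu(y+w)\dd w$. Then $0\le\phi\le1$ and $\av{u\phi}J=C_1^{-1}\int U\dd\nu\ge\eps^2$.

It remains to bound the complexity. Let $\delta=C_1\eps^{-3}\rho_\Gamma(y,y')$. For every $w$ we have $\eps^{-3}|P(y+w)-P(y'+w)|\le\delta$. Hence $\phi(y')\ge e^{-\delta}\phi(y)\ge\phi(y)-\delta$, and the same holds with $y$ and $y'$ exchanged. Finally $C_1\eps^{-3}\le\eps^{-11}$.
\end{proof}

\subsection{An entropy bound on the number of scales}

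\begin{lemma}\label{lem:entropy}
Let $\chi$ be a colouring of $\R^d$ with at most $e^H$ colours, and let $\pi_I$ be the law of $\chi(z)$ for $z$ uniform in $I$. Every dyadic family $\cI$ has a subfamily $\cS$ such that each $I\in\cI$ lies in some $S\in\cS$ with $\TV(\pi_I,\pi_S)\le\eps$, and
\[
\sum_{S\in\cS}|S|\le\Big(1+\frac H{2\eps^2}\Big)\Big|\bigcup_{I\in\cI}I\Big| .
\]
\end{lemma}

\begin{proof}
Select the maximal cubes of $\cI$, and go through the others in order of decreasing size. Let $S$ be the smallest selected cube that contains the current cube $I$. If $\TV(\pi_I,\pi_S)>\eps$, select $I$ and call it a child of $S$. The selected cubes have the first property, and the children of any $S$ are disjoint.

Write $\mathrm H$ for Shannon entropy. By Pinsker's inequality,
\begin{align*}
|S|\,\mathrm H(\pi_S)=\int_S\log\frac1{\pi_S(\chi(z))}\dd z&\ge\sum_{I\text{ child of }S}|I|\big(\mathrm H(\pi_I)+\KL(\pi_I\|\pi_S)\big)\\
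&\ge\sum_{I\text{ child of }S}|I|\big(\mathrm H(\pi_I)+2\eps^2\big).
\end{align*}
Sum over the selected $S$. The entropy terms cancel except those of the maximal cubes, whose sum is at most $H|\bigcup_{\cI}I|$. This bounds $2\eps^2$ times the total volume of the children.
\end{proof}

\subsection{From $n$ scales to $\sqrt n$ scales}

\begin{lemma}\label{lem:sqrt}
If a dyadic family $\cI$ satisfies $\sum_{\cI}\m(I)\le\eps^{-50}|F|$, then it has a subfamily $\cS$ with
\[
\sum_{S\in\cS}\m(S)\le\eps^{-25}|F|\qquad\text{and}\qquad\m\{\A_{\cI}1_F>\A_{\cS}1_F+4\eps\}\le\eps|F| .
\]
\end{lemma}

\begin{proof}
By (F2), choose for each $I\in\cI$ a dyadic cube $\hat I\supset I^*$ with $\ell(\hat I)\le6K\ell(I)$. Split $\cI$ into $3^d$ classes according to the grid of $\hat I$. Since $\eps$ is small, it suffices to prove the lemma for one class with the bounds $\eps^{-24}|F|$ and $2\eps^2|F|$, and then to take the union of the subfamilies. So assume that $\mathcal J=\{\hat I:I\in\cI\}$ is a dyadic family.

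\emph{Greedy approximation.} We construct functions $\psi_J:\R^d\to[0,1]$, $J\in\mathcal J$, in order of decreasing size of $J$. Start from $\psi=\psi_{J'}$, where $J'$ is the smallest cube of $\mathcal J$ strictly containing $J$, or from $\psi=0$ if there is none. Suppose that some $\phi$ of complexity at most $\eps^{-11}$ satisfies $\pm\av{(1_F-\psi)\phi}J\ge\eps^2$. Then replace $\psi$ by the truncation of $\psi\pm\eps^2\phi$ to $[0,1]$. Expanding the square shows that this lowers $\int_J(1_F-\psi)^2$ by at least $\eps^4|J|$, because truncation moves $\psi$ toward $1_F$. Repeat until no such $\phi$ exists. Let $\psi_J$ be the result and $k_J$ the number of replacements.

During the construction, consider the function $\Psi$ that agrees at each point with the approximant of the smallest cube treated so far that contains the point, and that vanishes outside these cubes. When we reach $J$, the function $\Psi$ agrees on $J$ with the starting $\psi$. Treating $J$ changes $\Psi$ only on $J$, and lowers $\|1_F-\Psi\|_2^2$ by at least $k_J\eps^4|J|$. Initially $\Psi=0$, so
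\begin{equation}\label{eq:bessel}
\sum_{J\in\mathcal J}k_J|J|\le\eps^{-4}|F| .
\end{equation}

\emph{The exceptional set.} Discard the cubes $I$ for which $\sum_{J\supset\hat I}k_J>\eps^{-6}$. For these, $I^*\subset\{\sum_Jk_J1_J>\eps^{-6}\}$. By \eqref{eq:push} and \eqref{eq:bessel}, their union has $\m$-measure at most $\eps^2|F|$.

For each remaining $I$, the function $\psi_{\hat I}$ has complexity at most $\eps^{-17}$. By the stopping rule and Lemma~\ref{lem:inverse} with $u=1_F-\psi_{\hat I}$,
\begin{equation}\label{eq:replace}
|\A_I1_F-\A_I\psi_{\hat I}|\le\eps
\end{equation}
outside a set of $\m$-measure at most $e^{-1/\eps}\m(I)$. These sets have total $\m$-measure at most $e^{-1/\eps}\eps^{-50}|F|\le\eps^2|F|$. Let $Z$ be their union together with the discarded cubes, so that $\m(Z)\le2\eps^2|F|$.

\emph{Selection.} Consider a remaining cube $I$. If $k_J=0$ for all $J\supset\hat I$, then $\psi_{\hat I}=0$, and $\A_I1_F\le\eps$ outside $Z$. Otherwise let $J$ be the smallest cube of $\mathcal J$ with $J\supset\hat I$ and $k_J\ge1$, and put $I$ in a class $\cI_J$. All $I\in\cI_J$ have $\psi_{\hat I}=\psi_J$.

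Fix a nonempty class $\cI_J$, and let $\Gamma$ be a frequency set witnessing that $\psi_J$ has complexity at most $\eps^{-17}$. Divide the unit circle into at most $7\eps^{-18}$ arcs of length at most $\eps^{18}$. Colour $z\in\R^d$ by $1_G(z)$ and by the list of arcs that contain $e^{-it\xi\cdot z}$, $\xi\in\Gamma$. There are at most $\exp(\eps^{-18})$ colours. For every $x$, the function $z\mapsto\psi_J(x-tz)1_G(z)$ takes values in $[0,1]$ and oscillates by at most $\eps$ on each colour class.

Let $\cS_J\subset\cI_J$ be given by Lemma~\ref{lem:entropy}. If $I\in\cI_J$ and $S\supset I$ is the corresponding cube of $\cS_J$, then
\[
|\A_I\psi_J(x)-\A_S\psi_J(x)|\le\eps+\TV(\pi_I,\pi_S)\le2\eps\qquad\text{for all }x\in I .
\]
With \eqref{eq:replace} for $I$ and for $S$, this gives $\A_I1_F\le\A_S1_F+4\eps$ outside $Z$.

Put $\cS=\bigcup_J\cS_J$. By \eqref{eq:push}, the union of the cubes of $\cI_J$ has $\m$-measure at most $|J|$. Hence, by Lemma~\ref{lem:entropy} and \eqref{eq:bessel},
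\[
\sum_{S\in\cS}\m(S)\le\sum_{J:\,k_J\ge1}\eps^{-20}|J|\le\eps^{-24}|F| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Let $\eps_j=\eps^{2^j}$ for $j\ge1$. Since $\cI$ is finite, $\sum_{\cI}\m(I)\le\eps_j^{-50}|F|$ for some $j$. Apply Lemma~\ref{lem:sqrt} successively with $\eps_j,\eps_{j-1},\dots,\eps_1$, each time to the subfamily just obtained. This is possible because $\eps_{i+1}^{-25}=\eps_i^{-50}$. The last subfamily has total measure at most $\eps_1^{-25}|F|=\eps^{-50}|F|$. The errors and the exceptional sets add up, and $\sum_{i\ge1}\eps_i\le\eps$.
\end{proof}

\section{A moment bound with logarithmic loss}\label{sec:moments}

In this section $\beta,\eta\in(0,1]$, $\cS$ is a dyadic family, and $E_I\subset I$, $I\in\cS$, are pairwise disjoint sets such that
\begin{equation}\label{eq:sparse}
\av{1_G}I\le\beta\qquad\text{and}\qquad|E_I|\ge\eta|I|\qquad\text{for all }I\in\cS .
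\end{equation}
Let $E=\bigcup_IE_I$. For bounded sets $A,B\subset\R^d$ define the convolution
\[
[A,B](y)=\int_B1_A(y+tz)\dd z,\qquad\text{so that}\qquad\int[A,B]=|A||B| .
\]
Translating the variable of integration gives two identities:
\begin{align}
[A,B](x-tz)&=\int1_A(x+ts)\,1_B(z+s)\dd s,\label{eq:split}\\
[A,B](y)\,[A',B'](y)&=\int\big[A\cap(A'-ts),\,B\cap(B'-s)\big](y)\dd s.\label{eq:product}
\end{align}
The dual function is
\[
W=\sum_{I\in\cS}w_I,\qquad w_I=\frac\sigma{|I|}\,[E_I,G\cap I] .
\]
By \eqref{eq:star}, $w_I$ vanishes outside $I^*$. By Tonelli's theorem,
\begin{equation}\label{eq:dual}
\int fw_I=\int_{E_I}\A_If\dd\m\qquad\text{for }f\ge0 .
\end{equation}

\begin{proposition}\label{prop:moments}
For every integer $k\ge1$, with $\Lambda=\log(ek/(\beta\eta))$,
\[
\|W\|_k\le Ck^3\Lambda^2\,\beta\,\m(E)^{1/k}.
\]
\end{proposition}

\subsection{Testing against a convolution}

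For a cube $J$ let $\cS_{\le J}=\{I\in\cS:\ell(I)\le\ell(J)\}$ and $W_J=\sum_{I\in\cS_{\le J}}w_I$.

\begin{lemma}\label{lem:conv}
If $A,B\subset J$ have positive measure, then
\[
\int[A,B]\,W_J\le C\beta\,|A||B|\,\log^2\frac{e|J|^2}{\beta|A||B|}.
\]
\end{lemma}

\begin{proof}
Let $M_Ju=\max_{I\in\cS_{\le J}}\av uI1_I$. Put $a_s(x)=1_A(x+ts)$ and $u_s(z)=1_G(z)1_B(z+s)$. By \eqref{eq:dual}, \eqref{eq:split} and the disjointness of the sets $E_I$,
\begin{equation}\label{eq:linear}
\int[A,B]\,W_J=\sigma\int\sum_{I\in\cS_{\le J}}\av{u_s}I\Big(\int_{E_I}a_s\Big)\dd s\le\sigma\int\Big(\int a_s\,M_Ju_s\Big)\dd s .
\end{equation}
The inner integral vanishes unless $x+ts\in J$ and $z+s\in J$ for two points $x,z$ of one cube of $\cS_{\le J}$. This forces $|(1-t)s|_\infty\le2\ell(J)$. So $s$ may be restricted to a set of measure $4^d|J|/\sigma$.

\emph{Moving the maximal function.} The set $\{M_Ju_s>\lambda\}$ is a disjoint union of cubes $I\in\cS_{\le J}$ with $\av{u_s}I>\lambda$. On each of them, $\int_Ia_s\le\lambda^{-1}\av{a_s}I\int_Iu_s$. Hence
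\[
\int_{\{M_Ju_s>\lambda\}}a_s\le\min\Big\{|A|,\ \frac1\lambda\int u_s\,M_Ja_s\Big\}.
\]
Since $M_Ju_s\le1$, we integrate over $\lambda\in(0,1)$. We use the first bound below $\tau=\beta|B|/|J|$ and the second above it. Inserting the result in \eqref{eq:linear} and substituting $z'=z+s$, we obtain
\begin{equation}\label{eq:FS}
\int[A,B]\,W_J\le4^d\beta|A||B|+\log\frac1\tau\int_B\Big(\int_GM_Ja_{z'-z}(z)\,\m(\mathrm dz)\Big)\dd z' .
\end{equation}

\emph{Using the density of $G$.} Fix $z'$ and let $A'=A-tz'$. For $z\in I$, \eqref{eq:star} gives
\[
\av{a_{z'-z}}I=\frac1{|I|}\int_I1_{A'}(x-tz)\dd x\le K^d\av{1_{A'}}{I^*}.
\]
Thus $M_Ja_{z'-z}(z)\le K^d\Phi(z)$, where $\Phi=\max_{I\in\cS_{\le J}}\av{1_{A'}}{I^*}1_I\le1$.

For $\lambda>0$, the set $\{\Phi>\lambda\}$ is a disjoint union of cubes $I\in\cS_{\le J}$ with $\av{1_{A'}}{I^*}>\lambda$. Each such $I^*$ lies in $\{M1_{A'}>\lambda\}$. It also meets $J-tz'$, so it lies in a fixed cube of side $(2K+2)\ell(J)$. By \eqref{eq:sparse}, \eqref{eq:push} and (F1),
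\[
\m\big(G\cap\{\Phi>\lambda\}\big)\le\beta\,\m\{\Phi>\lambda\}\le C\beta\min\{|A|/\lambda,\ |J|\}.
\]
Integration over $\lambda\in(0,1)$ gives $\int_G\Phi\dd\m\le C\beta|A|\log(e|J|/|A|)$. Insert this in \eqref{eq:FS}. Each of the two logarithms is at most the one in the statement.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}

A \emph{chain} of length $j$ is a sequence $\mathbf I=(I_1,\dots,I_j)$ in $\cS$, with repetitions allowed, such that $\ell(I_1)\ge\dots\ge\ell(I_j)$ and $w_{\mathbf I}:=w_{I_1}\cdots w_{I_j}$ is not identically zero. We need only a crude count of chains.

\begin{lemma}\label{lem:count}
Summing over the chains of length $j$, we have $\sum_{\mathbf I}\sigma^j|I_j|\le(Cj/\eta)^j\,\m(E)$.
\end{lemma}

\begin{proof}
In a chain, each $I_i^*$ meets $I_j^*$ and is at least as large, so $I_j^*\subset3I_i^*$. The sum is therefore at most $\int\Theta^j$, where $\Theta=\sigma\sum_{I\in\cS}1_{3I^*}$. For $u\ge0$, by \eqref{eq:sparse} and $(1-t)E_I\subset I^*$,
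\[
\int\Theta u=(3K)^d\sum_{I\in\cS}\m(I)\av u{3I^*}\le\frac C\eta\int_EMu\big((1-t)x\big)\,\m(\mathrm dx)\le\frac C\eta\,\m(E)^{1/j}\|Mu\|_{j'} .
\]
By (F1) and duality, $\|\Theta\|_j\le Cj\eta^{-1}\m(E)^{1/j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Let $m_j=\sum_{\mathbf I}\int w_{\mathbf I}$, summed over the chains of length $j$. Then
\[
\int W^k\le k!\,m_k,\qquad m_1\le\beta\,\m(E),\qquad m_{j+1}=\sum_{\mathbf I}\int w_{\mathbf I}\,W_{I_j},
\]
where the last sum is again over the chains of length $j$.

\emph{One chain.} Fix a chain of length $j<k$ and write $J=I_j$. By \eqref{eq:product}, applied $j-1$ times, $w_{\mathbf I}=\int[A_s,B_s]\,\omega(\mathrm ds)$. Here $s=(s_1,\dots,s_{j-1})$,
\[
A_s=E_J\cap\bigcap_{i<j}(E_{I_i}-ts_i),\qquad B_s=G\cap J\cap\bigcap_{i<j}\big((G\cap I_i)-s_i\big),
\]
and $\omega$ is $\sigma^j/\prod_{i\le j}|I_i|$ times Lebesgue measure on $\prod_{i<j}(I_i-J)$. Indeed, $B_s$ is empty for $s$ outside this product of difference sets. For $j=1$, $\omega$ is a point mass. Since $|I_i-J|\le2^d|I_i|$, the total mass of $\omega$ is at most $2^{dj}\sigma^j/|J|$.

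For $\alpha,\tau\in(0,1]$ we have
\[
\alpha\log^2\frac e{\beta\alpha}\le(\alpha+2\tau)\log^2\frac e{\beta\tau}.
\]
This is clear for $\alpha\ge\tau$. For $\alpha=\tau e^{-v}$ with $v>0$, it follows from $e^{-v}(1+v)^2\le2$. Apply Lemma~\ref{lem:conv} to $A_s,B_s\subset J$, use this inequality with $\alpha=|A_s||B_s|/|J|^2$, and integrate against $\omega$. Since $\int|A_s||B_s|\,\omega(\mathrm ds)=\int w_{\mathbf I}$, the result is
\[
\int w_{\mathbf I}\,W_J\le C\beta\log^2\frac e{\beta\tau}\Big(\int w_{\mathbf I}+\tau\,2^{dj}\sigma^j|J|\Big).
\]

\emph{Summation.} By Lemma~\ref{lem:count}, $\sum_{\mathbf I}2^{dj}\sigma^j|I_j|\le(C_2k/\eta)^j\m(E)$ for a constant $C_2\ge1$. Choose $\tau=(\beta\eta/(C_2k))^j$. Then $\log(e/(\beta\tau))\le Ck\Lambda$, and
\[
m_{j+1}\le C_3k^2\Lambda^2\beta\,\big(m_j+\beta^j\m(E)\big)
\]
for a constant $C_3\ge1$. By induction, $m_j\le(2C_3k^2\Lambda^2\beta)^j\m(E)$ for $j\le k$. Finally, $k!\le k^k$.
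\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

\subsection{The dyadic model}\label{sec:modelproof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Put $L=\log(e/\lambda)$. For $\beta>0$ let $\cI_\beta=\{I\in\cI:\av{1_G}I\le\beta\}$. The union of the other cubes has $\m$-measure at most $\m(G)/\beta$, since the maximal ones among them are disjoint. We claim that
\begin{equation}\label{eq:claim}
\m\{\A_{\cI_\beta}1_F>\lambda\}\le CL^5\beta|F|/\lambda\qquad\text{for all }\beta>0 .
\end{equation}
The proposition follows by taking $\beta^2=\lambda\,\m(G)/(L^5|F|)$.

If $\beta<\lambda$, the set in \eqref{eq:claim} is empty. If $\beta>1$, then $\cI_\beta=\cI_1$. So assume $\lambda\le\beta\le1$.

\emph{Reduction.} Put $\eps=\eps_0\lambda\le\lambda/8$, and let $\cS\subset\cI_\beta$ be given by Proposition~\ref{prop:reduce}. Apart from a set of $\m$-measure at most $\eps|F|$, the set in \eqref{eq:claim} lies in $\{\A_{\cS}1_F>\lambda/2\}$. Partition the latter into sets $E_I\subset\{\A_I1_F>\lambda/2\}\subset I$, $I\in\cS$.

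Put $\eta=\eps^{51}$, and remove from $\cS$ the cubes with $|E_I|<\eta|I|$. Their sets $E_I$ have total $\m$-measure at most $\eta\eps^{-50}|F|=\eps|F|$. The remaining family satisfies \eqref{eq:sparse}. With $E$ and $W$ as in Section~\ref{sec:moments},
\begin{equation}\label{eq:E}
\m\{\A_{\cI_\beta}1_F>\lambda\}\le\m(E)+2\eps|F|,\qquad\m(E)\le\eps^{-50}|F| .
\end{equation}

\emph{The moment bound.} Take $k=\lceil\log(1/\eps)\rceil$. Then $k\le CL$, $\Lambda\le CL$ and $(\m(E)/|F|)^{1/k}\le e^{50}$. By \eqref{eq:dual}, H\"older's inequality and Proposition~\ref{prop:moments},
\[
\frac\lambda2\,\m(E)\le\int_FW\le|F|^{1-1/k}\|W\|_k\le CL^5\beta|F| .
\]
Together with \eqref{eq:E} and $2\eps\le\beta/\lambda$, this proves \eqref{eq:claim}.
\end{proof}

\subsection{The maximal function}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Almost everywhere, $\M_t(1_F,1_G)\le\min\{1,M1_F,M1_G\}$. So we may assume that $F$ and $G$ have positive measure. The substitution $v\mapsto-v$ gives $\M_t(f,g)=\M_{1-t}(g,f)$, so it suffices to treat $t\in[\frac12,t_*+1]$. For $t=1$ the level set has measure at most $\min\{|G|,3^d|F|/\lambda\}$, which is enough.

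Let $t\ne1$ and $F'=(1-t)F$, so that $|F'|=\sigma|F|$. With $z=x+(1-t)v$ we have $x-tz=(1-t)(x-tv)$. Each average in $\M_t(1_F,1_G)(x)$ is therefore the average of $z\mapsto1_{F'}(x-tz)1_G(z)$ over a cube centred at $x$. By (F2), it is at most $6^d\A_I1_{F'}(x)$ for some $I$ in one of $3^d$ grids. Exhaust each grid by finite families, and apply Proposition~\ref{prop:model} to $F'$ at the level $6^{-d}\lambda$. This gives
\[
\sigma\,\big|\{\M_t(1_F,1_G)>\lambda\}\big|\le C\log^{5/2}(e/\lambda)\,\big(\sigma|F|\cdot\sigma|G|/\lambda\big)^{1/2},
\]
and $\sigma$ cancels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f,g\ge0$. If $p$ or $q$ is infinite, use (F1). If both are finite and $r>1$, use (F1) and the almost everywhere bound $\M_t(f,g)\le(Mf^{p/r})^{r/p}(Mg^{q/r})^{r/q}$, which is H\"older's inequality.

Now let $r\le1$. Put $a=r/p$ and $b=r/q$. Then $a+b=1$, and $\delta:=\frac12(r-\max\{a,b\})$ is positive because $p,q>1$.

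\emph{Sets.} Besides \eqref{eq:sets}, we have $|\{\M_t(1_F,1_G)>\lambda\}|\le3^d\min\{|F|,|G|\}/\lambda$ by (F1). A geometric mean of the two bounds gives, for $\theta\in[0,1]$ and $0<\lambda\le1$,
\[
\big|\{\M_t(1_F,1_G)>\lambda\}\big|\le C\log^{5/2}(e/\lambda)\,\lambda^{-\max\{\theta,1-\theta\}}|F|^\theta|G|^{1-\theta}.
\]
For $\theta=a\pm\delta$ we have $\max\{\theta,1-\theta\}\le r-\delta<1$. Multiplying by $r\lambda^{r-1}$ and integrating over $(0,1)$, we get for either sign
\[
\|\M_t(1_F,1_G)\|_r^r\le C\delta^{-7/2}|F|^{a\pm\delta}|G|^{b\mp\delta}.
\]

\emph{Functions.} Let $f^*$ be the decreasing rearrangement of $f$, and let $F_j=\{f^*(2^{j+1})<f\le f^*(2^j)\}$ for $j\in\Z$. Then $|F_j|\le2^{j+1}$ and $f\le\sum_jf^*(2^j)1_{F_j}$ almost everywhere. The numbers $x_j=2^jf^*(2^j)^p$ satisfy $\sum_jx_j\le2\|f\|_p^p$. Decompose $g$ in the same way, with $y_k=2^kg^*(2^k)^q$. Both $\M_t$, in each argument, and $\|\cdot\|_r^r$ are subadditive. Choosing the better sign for each pair $(j,k)$, we obtain
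\begin{equation}\label{eq:explicit}
\|\M_t(f,g)\|_r^r\le C\delta^{-7/2}\sum_{j,k}2^{-\delta|j-k|}x_j^ay_k^b\le C\delta^{-9/2}\|f\|_p^r\|g\|_q^r .
\end{equation}
The last step is H\"older's inequality for each fixed value of $j-k$. Here $C$ depends only on $d$ and $t_*$.
\end{proof}

\section{Free transport and pointwise ergodic theorems}\label{sec:appl}

\subsection{The entropy inequality}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Assume $\mathcal E<\infty$. Let $p\in(1,2]$ and $r=p/2$, and let $f^p$ and $g^p$ be the densities of $X_0$ and $X_1$. Put
\[
k(x)=\int f(x-tv)\,g(x+(1-t)v)\,\varphi_{h(x)}(\mathrm dv).
\]
The density of $\varphi_h$ is bounded by a combination of the uniform densities on $[-2^jh,2^jh]^d$, $j\ge0$, with total weight $C(d)$. So $k\le C\M_t(f,g)$, and \eqref{eq:explicit} with $q=p$ and $\delta=(p-1)/4$ gives $\int k^r\le C(p-1)^{-9/2}$.

By (F3), applied conditionally on $X_t$,
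\[
-\tfrac1p\big(\mathrm h(X_0)+\mathrm h(X_1)\big)=\E\log\big(f(X_0)g(X_1)\big)\le\mathcal E+\E\log k(X_t).
\]
By Jensen's inequality, $r\,\E\log k(X_t)+\mathrm h(X_t)\le\log\int k^r$. Combining the two,
\[
2\,\mathrm h(X_t)-\mathrm h(X_0)-\mathrm h(X_1)\le p\,\mathcal E+9\log\frac1{p-1}+C .
\]
Take $p=1+1/(1+\mathcal E)$.
\end{proof}

\subsection{Double recurrence}

Both parts of Theorem~\ref{thm:ergodic} use Calder\'on's transference argument \cite{Cal68}. The measures are finite, so we may assume $p,q<\infty$. As before, $1/r=1/p+1/q$. From now on $d=1$, and constants may depend on $p$, $q$, $a$ and $b$.

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}(i)]
For $t=a/(a-b)$, the substitution $v=(b-a)u$ turns the integrand of $\M_t$ into $|f(x+au)g(x+bu)|$. Let $\phi,\psi\ge0$ be finitely supported on $\Z$, and extend them to $\R$ by rounding to a nearest integer. If $|x-j|<\frac14$ and $\max\{|a|,|b|\}\,|u-n|<\frac14$, then $\phi(x+au)\psi(x+bu)=\phi(j+an)\psi(j+bn)$. So Theorem~\ref{thm:main} gives
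\[
\sum_{j\in\Z}\Big(\sup_N\frac1N\sum_{n=1}^N\phi(j+an)\psi(j+bn)\Big)^r\le C\|\phi\|_{\ell^p}^r\|\psi\|_{\ell^q}^r .
\]
Apply this to $\phi(j)=|f(T^jx)|$ and $\psi(j)=|g(T^jx)|$, restricted to $|j|\le H+(|a|+|b|)N_0$. On the left keep only $|j|\le H$ and $N\le N_0$. Integrate in $x$, use H\"older's inequality on the right, and divide by $H$. Letting $H\to\infty$ and then $N_0\to\infty$, we get
\[
\Big\|\sup_N\frac1N\sum_{n=1}^N|f\circ T^{an}|\,|g\circ T^{bn}|\Big\|_{L^r(\mu)}\le C\|f\|_{L^p(\mu)}\|g\|_{L^q(\mu)} .
\]
Hence the pairs $(f,g)$ whose averages converge almost everywhere form a closed subset of $L^p\times L^q$. By Bourgain's theorem \cite{Bou90}, this subset contains all pairs of bounded functions.
\end{proof}

\subsection{Return times}

Fix $N_0\ge1$. For a periodic function $b:\Z\to[0,\infty)$ let $\|b\|_s$ be its $L^s$ mean over a period. For a nonnegative sequence $(a_n)_{n\ge1}$ let $R_{N_0}(a)$ be the least constant such that
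\[
\Big\|\max_{N\le N_0}\frac1N\sum_{n=1}^Na_n\,b(\cdot+n)\Big\|_r\le R_{N_0}(a)\,\|b\|_q
\]
for all periodic $b\ge0$, of any period. Since $r\le q$, we have $R_{N_0}(a)\le a_1+\dots+a_{N_0}$. As a supremum of continuous functions of $(a_1,\dots,a_{N_0})$, it is Borel.

\begin{lemma}\label{lem:return}
For finitely supported $\phi:\Z\to[0,\infty)$, we have $\sum_{j\in\Z}R_{N_0}(\phi(j+\cdot))^p\le C\|\phi\|_{\ell^p}^p$, with $C$ independent of $N_0$.
\end{lemma}

\begin{proof}
Write $R_j=R_{N_0}(\phi(j+\cdot))$; only finitely many of these numbers are nonzero. Choose periodic functions $b_j\ge0$ with $\|b_j\|_q=R_j^{p/q}$ such that
\[
b_j^*(k)=\max_{N\le N_0}\frac1N\sum_{n=1}^N\phi(j+n)\,b_j(k+n)
\]
satisfies $\|b_j^*\|_r\ge\frac12R_j\|b_j\|_q=\frac12R_j^{p/r}$. For a large integer $H$ put $t=H/(H+1)$ and
\[
f=\sum_i\phi(i)1_{(i-1,\,i+2)},\qquad g(z)=b_j(\lfloor-Hz\rfloor)\quad\text{for }z\in[j,j+1).
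\]
The substitution $u=-tv$ gives
\[
\M_t(f,g)(x)=\sup_{h>0}\frac1{2h}\int_{-h}^hf(x+u)\,g(x-u/H)\dd u .
\]

Let $j+(N_0+1)/H\le x<j+1$ and $k=\lfloor-Hx\rfloor$. For $1\le n\le N_0$, the points $u$ with $\lfloor-Hx+u\rfloor=k+n$ form an interval of length one inside $(n-1,n+1)$, and these intervals are disjoint. On the $n$-th one, $f(x+u)\ge\phi(j+n)$ and $g(x-u/H)=b_j(k+n)$. Taking $h=N+1$ shows that $\M_t(f,g)(x)\ge\frac14b_j^*(k)$.

Let $H\to\infty$. By periodicity,
\[
\liminf\|\M_t(f,g)\|_r^r\ge8^{-r}\sum_jR_j^p,\qquad\|g\|_q^q\to\sum_jR_j^p .
\]
Also $\|f\|_p\le3\|\phi\|_{\ell^p}$. The constant of Theorem~\ref{thm:main} does not depend on $t\in[0,1]$, so $(\sum_jR_j^p)^{1/r}\le C\|\phi\|_{\ell^p}(\sum_jR_j^p)^{1/q}$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}(ii)]
Write $R_{N_0}(x)=R_{N_0}\big((|f(T^nx)|)_{n\ge1}\big)$. Apply Lemma~\ref{lem:return} to $\phi(i)=|f(T^ix)|1_{0\le i\le H+N_0}$ and keep the terms $0\le j\le H$. Integrating in $x$, dividing by $H$ and letting $H\to\infty$ gives $\int R_{N_0}^p\dd\mu\le C\|f\|_p^p$. By monotone convergence, $R(x)=\sup_{N_0}R_{N_0}(x)$ is finite for almost every $x$.

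Fix such an $x$, a system $(Y,\nu,S)$ and $g\in L^q(\nu)$. Put $g_{N_0}(y)=\max_{N\le N_0}\frac1N\sum_{n\le N}|f(T^nx)g(S^ny)|$. For each $y$, test $R_{N_0}(x)$ on the $H$-periodic function that equals $|g(S^ky)|$ for $0\le k<H$. This gives
\[
\frac1H\sum_{0\le k<H-N_0}g_{N_0}(S^ky)^r\le R(x)^r\Big(\frac1H\sum_{0\le k<H}|g(S^ky)|^q\Big)^{r/q}.
\]
Integrate in $y$, use Jensen's inequality, and let $H\to\infty$ and then $N_0\to\infty$. We obtain
\[
\Big\|\sup_N\frac1N\sum_{n=1}^N|f(T^nx)|\,|g\circ S^n|\Big\|_{L^r(\nu)}\le R(x)\,\|g\|_{L^q(\nu)} .
\]
Hence, for this $x$ and every system, the functions $g$ whose averages converge almost everywhere form a closed subspace of $L^q(\nu)$.

Bourgain's return times theorem \cite{Bou89}, in the form recalled in \cite{DLTT08}, is statement (ii) under the assumption $1/p+1/q\le1$. In particular, it provides a set of points $x$ of full measure for which convergence holds in every system and for every bounded $g$. Let $\Omega_f$ be the intersection of that set with $\{R<\infty\}$.
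\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\emph{The bilinear Hilbert transform.} The bounds of \cite{LT99} for the singular integral also stop at $r=2/3$, and we do not improve them. Section~\ref{sec:moments} relies on positivity: it bounds the total mass of a mixture of convolutions by the integral of the mixture. For a kernel that changes sign, this discards the cancellation between scales.

\emph{The endpoint.} We do not know the best power of the logarithm in \eqref{eq:sets}. The best coefficient of the logarithm in Corollary~\ref{cor:entropy} lies between $1$ and $9$. Theorem~\ref{thm:ergodic} says nothing when exactly one of $p$ and $q$ equals $1$.

\emph{Dependence on the dimension.} Inequality \eqref{eq:BR} has no additive constant and does not depend on $d$, which is what makes it useful for sampling in \cite{BR26}. Our constants grow with $d$, because we use dyadic grids, and we claim no new mixing bound. It is open whether the maximal function built from the Gaussians $\varphi_h$ satisfies Theorem~\ref{thm:main}, for $t\in[0,1]$, with a constant independent of $d$.

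\end{document}
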